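# On the Last Iterate under Quasar Convexity on $\mathbb R^d$: A Cube-Root Law between Weak and Standard Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Nguyen, Ene and Nguyen showed that on quasar convex functions the average of the function gaps of AdaGradNorm is $O(LD^2/T)$. Here $D$ is the initial distance and $L$ is only a weak smoothness constant. Their last-iterate guarantees depend instead on the standard smoothness constant $H$, which can be much larger than $L$. We determine how much of this dependence can be removed. For every fixed quasar convexity parameter, the optimal error of a deterministic method that evaluates $T$ gradients and returns one point is, up to logarithmic factors,
$$
D^2\min\left\{\frac{L^{2/3}H^{1/3}}{T},\ \frac{L}{T^{2/3}}\right\}.
$$
The lower bound holds for star-convex functions with Lipschitz gradients, with no restriction on stepsizes, momentum or averaging. A nested averaging scheme attains it.

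## 1 Introduction

Liu et al. (2023) prove two kinds of guarantees for $\gamma$-quasar convex functions on $\mathbb R^d$. The first needs only weak smoothness, $\|\nabla F\|^2\le 2L(F-F^*)$. With $\eta=D$ and $b_0=2LD/\gamma$, their Theorem 3.1 for AdaGradNorm reads
$$
\frac1T\sum_{t=1}^T\big(F(x_t)-F^*\big)\le\frac{4LD^2}{\gamma^2T}.\tag{1}
$$
The second, their Theorem 4.1, bounds the gap at the last iterate of a modified algorithm. It needs standard $H$-smoothness, and its constant grows at least linearly in $H$.

The two constants can be far apart. A small, rapidly oscillating perturbation away from the minimizer can make $H$ arbitrarily large while hardly changing $L$. One would therefore like a last-iterate guarantee in terms of $L$ alone.

For convex functions, averaging turns (1) into a guarantee at one point. Without convexity, (1) says that a good iterate exists but does not identify it. Comparing function values would identify one, and a random choice would work in expectation. However, the deterministic algorithms of Liu et al. use only gradients, as is typical of adaptive methods. We ask what any such algorithm can achieve.

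### 1.1 Our Contribution

Let $\kappa=\min\{H/L,T\}$. First, we prove that every deterministic gradient method has worst-case error $\Omega(LD^2\kappa^{1/3}/T)$ when $\kappa\ge\log^6T$. For smaller $\kappa$ we lose at most a factor $\log^4T$. In particular, under weak smoothness alone no such method outputs a point with error $o(T^{-2/3})$ in the worst case.

Second, we give an algorithm with error $O(LD^2\kappa^{1/3}\log T/T)$ for fixed $\gamma$. Thus, up to logarithms, the constant $H$ in the last-iterate rate can be replaced by $L^{2/3}H^{1/3}$, and by nothing smaller as long as $H\le LT$.

### 1.2 Related Work

**Weak smoothness.** Guille-Escuret et al. (2021) compare relaxations of smoothness and their stability under perturbations. For convex functions with a quadratic upper bound, Goujaud et al. (2022) show that the optimal error is $\Theta(LD^2/T)$ and that the last iterate of a heavy-ball method attains it. Their hard instance is nonsmooth. Our result shows that their upper bound does not extend to star-convex functions.

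**Quasar convexity.** Hinder et al. (2020) prove an $\Omega(HD^2/(\gamma^2T^2))$ lower bound for smooth functions and nearly match it with a line search that uses function values. Wang and Wibisono (2023) accelerate using randomization. Jin (2020) gives averaged guarantees for stochastic and nonsmooth problems. We know of no earlier bound, upper or lower, that interpolates between $L$ and $H$ as above.

**Techniques.** We use the resisting oracle and maximum function of Nemirovski and Yudin (1983), smoothed as in Guzmán and Nemirovski (2015), and the zero-chain argument of Carmon et al. (2020). Hiding changes of value between gradient queries is an idea from lower bounds for stationary points (Chewi et al., 2023; Jordan et al., 2023). Here the answers must also be compatible with one common star center. Lee and Valiant (2016) construct hard star-convex functions by extension along rays. Our algorithm uses the Lookahead step of Zhang et al. (2019), in the nested form studied by Pushkin and Barba (2021).

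## 2 Preliminaries

Let $F:\mathbb R^d\to\mathbb R$ be differentiable, with a minimizer $x^*$ and minimum $F^*$. The starting point is the origin, and $\|x^*\|\le D$. Norms are Euclidean unless marked otherwise, and $x^+$ is the coordinatewise positive part. The symbols $\lesssim$ and $O(\cdot)$ hide absolute constants. We number the assumptions as Liu et al. do.

**1. $\gamma$-quasar convexity:** $\langle\nabla F(x),x-x^*\rangle\ge\gamma(F(x)-F^*)$ for all $x$, where $\gamma\in(0,1]$. The case $\gamma=1$ is star-convexity.

**2. Weak $L$-smoothness:** $\|\nabla F(x)\|^2\le2L(F(x)-F^*)$ for all $x$.

**2'. $H$-smoothness:** $F(y)\le F(x)+\langle\nabla F(x),y-x\rangle+\frac H2\|y-x\|^2$ for all $x,y$.

Assumption 2' implies Assumption 2 with constant $H$, so we take $L\le H\le\infty$ and set $\kappa=\min\{H/L,T\}$. Assumption 2 makes $\sqrt{F-F^*}$ Lipschitz with constant $\sqrt{L/2}$. Hence
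$$
F(x)-F^*\le2(F(y)-F^*)+L\|x-y\|^2.\tag{2}
$$

A *deterministic gradient method* queries $\nabla F$ at no more than $T$ points and then outputs a point $\hat x$. Each query, and the output, may be any function of the earlier answers and of $(L,H,D,\gamma,T,d)$.

We fix a nondecreasing $C^\infty$ function $\mathsf s$ that equals $0$ on $(-\infty,0]$, equals $1$ on $[1,\infty)$, and satisfies $\mathsf s'\le2$. For a function with locally Lipschitz gradient, bounds on second derivatives are understood almost everywhere along each line.

## 3 A lower bound for star-convex and smooth minimization on $\mathbb R^d$

**Theorem 3.1.** *There is an absolute constant $c>0$ with the following property. Let $T\ge2$. For every deterministic gradient method there is a function $F$ in dimension $O(T)$, with $\|x^*\|\le D$, such that*
$$
F(\hat x)-F^*\ge c\,\frac{LD^2\kappa^{1/3}}{T}\,\min\left\{1,\frac{\kappa^{2/3}}{\log^4T}\right\}.
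$$
*The function is star-convex and weakly $L$-smooth, and its gradient is $H$-Lipschitz. It therefore satisfies Assumptions 1, 2 and 2' for every $\gamma$.*

We work in units where $L\approx1$, $H\approx k^3$ and $D^2\approx T$. In these units (1) gives an average gap of $O(1)$, and we want a gap of order $k$ at $\hat x$.

Star-convexity bounds the gap at a query by its *margin* $\langle\nabla F(x_t),x_t-x^*\rangle$. We answer the queries so that every margin is at least a constant. In addition, all margins in any one set of diameter $\sqrt k$ can later be raised to order $k$, at a cost of $O(k^3)$ in $\|x^*\|^2$. We can afford this for $O(T/k^3)$ sets. That is enough to cover $\hat x$ and every query with more than $k^3$ other queries nearby. Around each remaining query, smoothness leaves room to lower the function from order $k$ to $O(1)$ without changing any observed gradient.

### 3.1 Answering the queries

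Let $T$ exceed a sufficiently large absolute constant $T_0$, and let $k$ be an integer with $\log^2T\le k\le T^{1/3}$. Put
$$
\ell=\sqrt k,\qquad B=\lceil T/k^2\rceil,\qquad n=Bk^2\le2T,\qquad Q(x)=\tfrac12\|x^+\|^2 .
$$
Divide the coordinates of $\mathbb R^n$ into $B$ consecutive *stages*, each made of $k$ consecutive *blocks* of $k$ coordinates. The last coordinate of a stage is *long*. The last coordinate of any other block is *medium*. All other coordinates are *short*.

After the algorithm stops, each block will receive a *level* $m\in\{5,k\}$. The levels determine a center $w\in\mathbb R^n$ by
$$
w_j=\begin{cases}-(m+5)&j\text{ short},\\-(m+5)\ell&j\text{ medium},\\-k&j\text{ long},\end{cases}\tag{3}
$$
where $m$ is the level of the block containing $j$.

**Lemma 3.2.** *Suppose $x_1,\dots,x_T\in\mathbb R^n$ arrive one at a time, with $x_t$ supported on the first $t-1$ coordinates. There is a rule that answers $x_t$ with a vector $g_t$, depending only on $x_1,\dots,x_t$ and supported on the first $t$ coordinates, such that the following hold.*

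*(a) There is a function $\Phi$ with $|\Phi|\le1$, $\|\nabla\Phi\|\lesssim1$ and $O(k^3)$-Lipschitz gradient, such that $g_t=\nabla(\Phi+Q)(x_t)$ for all $t$.*

*(b) For every set $Z$ of queries of diameter at most $\ell$, there is a block with the following property. Under every assignment of levels, if this block has level $m$, then*
$$
\langle g_t,x_t-w\rangle-Q(x_t)\ge\min\{m,k/2\}-1\qquad\text{for all }x_t\in Z.
$$

The proof is in Appendices A.1 and A.2.

### 3.2 Choosing the function values

**Lemma 3.3.** *In the setting of Lemma 3.2, let $\hat x\in\mathbb R^n$ be arbitrary. There are a vector $w$ with $\|w\|\le21\sqrt T$ and a function $h\ge0$ such that $h(0)\le T$, $\|\nabla h\|^2\lesssim h$, the gradient of $h$ is $O(k^3)$-Lipschitz, and*
$$
\nabla h(x_t)=g_t,\qquad\langle g_t,x_t-w\rangle\ge h(x_t)\quad(t\le T),\qquad h(\hat x)\ge k/1024 .
$$

*Proof.* Call a query *dense* if more than $k^3$ queries, counted with multiplicity, lie within distance $\ell/4$ of it. Choose a maximal family of dense queries with pairwise distances greater than $\ell/2$. It has at most $T/k^3$ members.

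Take the closed balls of radius $\ell/2$ around these members and around $\hat x$. There are at most $2T/k^3$ balls, and they contain every dense query. For each ball, give level $k$ to the block that Lemma 3.2(b) provides for the queries in it. Give level $5$ to all other blocks. By (3),
$$
\|w\|^2\le200n+\frac{2T}{k^3}\cdot2k(k+5)^2+n\le441\,T .
$$

Let $I$ index the queries outside all these balls. For $s\in I$, let $Z_s$ consist of $k/16$ and of those numbers $\|x_t-x_s\|^2$ that are at most $k/16$. Since $x_s$ is not dense, $|Z_s|\le2k^3$. Define
$$
\psi_s(u)=\int_0^{\min\{u,k/16\}}\min\{1,\,64k^2\operatorname{dist}(v,Z_s)\}\,dv,\qquad W_s(x)=\frac{\psi_s(\|x-x_s\|^2)^2}{k}.
$$
Each element of $Z_s$ reduces the integral by at most $1/(64k^2)$, so $k/32\le\psi_s(k/16)\le k/16$. Therefore
$$
W_s(x_s)=0,\qquad0\le W_s\le k/256,\qquad W_s(\hat x)\ge k/1024 .
$$
The gradient $\nabla W_s=4\psi_s\psi_s'\cdot(x-x_s)/k$ vanishes at every query, and wherever $\|x-x_s\|^2\ge k/16$. It follows that $\|\nabla W_s\|^2\le W_s$. Since $|\psi_s''|\le64k^2$, this gradient is $O(k^3)$-Lipschitz.

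Add the constant function $W_0=k/256$. With $\beta=\log(T+1)$, set
$$
W=1-\frac1\beta\log\sum_{s\in I\cup\{0\}}e^{-\beta W_s}.
$$
Then $\min_sW_s\le W\le1+\min_sW_s$. Also $\nabla W=\sum_s\pi_s\nabla W_s$, where $\pi_s\propto e^{-\beta W_s}$ is a probability vector, so $\nabla W$ vanishes at every query. The entropy of $\pi$ is at most $\beta$, which gives
$$
\|\nabla W\|^2\le\sum_s\pi_sW_s=W-1-\frac1\beta\sum_s\pi_s\log\pi_s\le W .
$$
The second derivatives of $W$ are $O(k^3+\beta k)=O(k^3)$.

Let $h=2+\Phi+W+Q$. Since $1\le2+\Phi\le3$, every claim except the margin inequality follows from the above and Lemma 3.2(a).

For $t\in I$ we have $h(x_t)-Q(x_t)\le4$. Lemma 3.2(b), applied to $\{x_t\}$, gives $\langle g_t,x_t-w\rangle-Q(x_t)\ge4$. For $t\notin I$ we have $h(x_t)-Q(x_t)\le4+k/256$, while our choice of levels gives $\langle g_t,x_t-w\rangle-Q(x_t)\ge k/2-1$. ∎

### 3.3 Extension to a star-convex function

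So far the star-convexity inequality holds only at the queries. One more dimension makes it hold everywhere.

**Lemma 3.4.** *Let $h:\mathbb R^{d-1}\to[0,\infty)$ satisfy $h(0)\le R^2$ and $\|\nabla h\|^2\le C_1h$, and let its gradient be $K$-Lipschitz, where $K\ge1$. Let $\|w\|\le R$. There are constants $C_2,C_3$, depending only on $C_1$, and a function $F\ge0$ on $\mathbb R^d$ with the following properties, where $P(y)=C_2\big((\|y\|-2R)^+\big)^2$.*

*(a) $F$ vanishes at $y^*=(w,-R)$ and is star-convex about $y^*$. It is weakly $C_3$-smooth, and its gradient is $C_3K$-Lipschitz.*

*(b) $F(x,0)\ge h(x)$ for all $x$.*

*(c) If $\langle\nabla h(x),x-w\rangle\ge h(x)$, then $\nabla F(x,0)=(\nabla h(x),0)+\nabla P(x,0)$.*

The proof is in Appendix A.3.

*Proof of Theorem 3.1.* We may assume $T\ge T_0$. A method with fewer queries is also a method with $T_0$ queries, and the loss is absorbed in $c$.

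Let $d=3T+2$ and $R=21\sqrt T$. Let $P$ be the function of Lemma 3.4 for the absolute constant $C_1$ from Lemma 3.3. It is fixed before any query is made.

When the method queries $y_t\in\mathbb R^d$, choose a unit vector $v_t$ orthogonal to $y_1,\dots,y_t$ and to $v_1,\dots,v_{t-1}$. Pass
$$
x_t=(\langle v_1,y_t\rangle,\dots,\langle v_{t-1},y_t\rangle,0,\dots,0)
$$
to Lemma 3.2, and answer with $\sum_{j\le t}g_{t,j}v_j+\nabla P(y_t)$.

After the method outputs $\hat y$, extend the orthonormal family by $v_{T+1},\dots,v_n$ and one more vector $e$. Choose all of these orthogonal to the queries and to $\hat y$. With $V=[v_1,\dots,v_n]$, we have $x_t=V^\top y_t$.

Apply Lemma 3.3 with $\hat x=V^\top\hat y$. Then apply Lemma 3.4 to the function $y\mapsto h(V^\top y)$ on $e^\perp$, with center $Vw$. By part (c), the gradients of the resulting $F$ agree with all our answers. So the method, run on $F$, outputs $\hat y$, and $F(\hat y)-F^*\ge k/1024$.

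For an absolute constant $C$, this $F$ is weakly $C$-smooth and has $Ck^3$-Lipschitz gradient, and $\|y^*\|\le30\sqrt T$. Put $L'=\min\{L,H/k^3\}$. The rescaled function
$$
y\mapsto\frac{L'D^2}{900\,CT}\,F\!\left(\frac{30\sqrt T}{D}\,y\right)
$$
belongs to the required class. The rescaling is fixed in advance, so it maps methods to methods. We obtain an error of $\Omega(L'D^2k/T)$. The choice $k=\max\{\lceil\log^2T\rceil,\lfloor\kappa^{1/3}\rfloor\}$ gives the stated bound. ∎

**Remark 3.5.** Theorem 3.1 covers every deterministic algorithm of Liu et al., under any tuning and any rule for averaging the iterates. Taking $H\ge LT$ gives two consequences. Assumption 2' cannot be weakened to Assumption 2 in their Theorems 4.1 and 4.3. Convexity cannot be weakened to star-convexity in their Corollary 3.2, which concerns the average iterate.

## 4 A matching algorithm for $\gamma$-quasar convex minimization on $\mathbb R^d$

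The algorithm first finds a short stretch of iterates that contains a good point. It then compares the points of that stretch by integrating gradients. Repeated averaging keeps the stretch compact at every scale, which makes the comparisons cheap.

Let $\alpha=\gamma/(4L)$ and $\Lambda=\log_2(2T)$. Define
$$
\mathcal R_0(x)=x-\alpha\nabla F(x),\qquad\mathcal R_i(x)=\frac1\Lambda x+\Big(1-\frac1\Lambda\Big)\mathcal R_{i-1}(\mathcal R_{i-1}(x)).
$$
An evaluation of $\mathcal R_q$ is a binary tree of calls, with one gradient at each of its $2^q$ leaves. For a call $v$, let $x_v$ be its input and $d_v$ the distance between its input and output. The *energy* of the tree is
$$
\mathcal E=\sum_{v\text{ leaf}}d_v^2+\frac1\Lambda\sum_{v\text{ inner}}d_v^2 .
$$
Each inner call $v$ defines a *segment* $[x,y]$ from the input of its first child to the input of its second child. Both endpoints are inputs of leaves. Every leaf input is joined to the root input by at most $q$ segments. The *weight* of this segment is
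$$
V_v=H\|y-x\|^2+\langle\nabla F(x)-\nabla F(y),y-x\rangle,
$$
which is nonnegative by Assumption 2'.

**Algorithm 1** (nested averaging with gradient comparisons)

1. Set $N=\lceil\Lambda(1+\gamma^2\kappa)^{2/3}\rceil$. If $N>T/2$, output $0$. Otherwise set $q=\lfloor\log_2(T/(2N))\rfloor$.
2. Starting from $c_1=0$, compute $c_{j+1}=\mathcal R_q(c_j)$ for $j=1,\dots,N$. Keep the tree of least energy.
3. If $H\ge LT$, output its root input.
4. Otherwise let $V=\sum_vV_v$. Estimate the change of $F$ along each segment by the trapezoidal rule with $j_v=1+\lfloor TV_v/(2V)\rfloor$ panels, or with one panel if $V=0$. Add these estimates along the paths from the root input. Output the leaf input with the smallest estimate.

Steps 2 and 4 each use at most $T/2$ new gradients.

**Theorem 4.1.** *Under Assumptions 1, 2 and 2', with $H=\infty$ allowed and $T\ge2$, Algorithm 1 satisfies*
$$
F(\hat x)-F^*\lesssim\frac{LD^2(1+\gamma^2\kappa)^{1/3}\log T}{\gamma^2T}.
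$$

*Proof.* Write $f=F-F^*$. If $N>T/2$, then $T^{1/3}\lesssim\log T$. So $T$ is bounded by an absolute constant, and the claim follows from $f(0)\le LD^2$. Assume now that $N\le T/2$.

For a call $v$, let $P_v$ be the decrease in squared distance to $x^*$ from its input to its output. At a leaf, Assumption 2 gives $2d_v^2\le\alpha\gamma f(x_v)$. By Assumption 1,
$$
P_v\ge2\alpha\gamma f(x_v)-d_v^2\ge\alpha\gamma f(x_v)+d_v^2 .
$$
At an inner call with children $v'$ and $v''$, expanding the squared norm of a convex combination gives
$$
P_v=\Big(1-\frac1\Lambda\Big)(P_{v'}+P_{v''})+\frac{d_v^2}{\Lambda-1}.
$$
Since $q\le\Lambda-1$, we have $(1-1/\Lambda)^q\ge1/e$. Therefore
$$
\alpha\gamma\sum_{v\text{ leaf}}f(x_v)+\mathcal E\le eP_{\rm root}.\tag{4}
$$

The $N$ root decreases are nonnegative and sum to at most $D^2$. Thus every $c_j$ is within distance $D$ of $x^*$, and the selected tree has $\mathcal E\le eD^2/N$. For this tree, $\sum_vd_v^2\le\Lambda\mathcal E$ and $P_{\rm root}\le2Dd_{\rm root}\le2D\sqrt{\Lambda\mathcal E}$. Using $2^q\ge T/(4N)$ in (4), we get
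$$
f_{\min}:=\min_{v\text{ leaf}}f(x_v)\lesssim\frac{LD^2\sqrt{\Lambda N}}{\gamma^2T}.
$$

Suppose $H\ge LT$. The length of a segment is $d_{v'}$, where $v'$ is the corresponding first child. By Cauchy–Schwarz, every leaf input is within squared distance $\Lambda^2\mathcal E$ of the root input. By (2), $f(\hat x)\le2f_{\min}+L\Lambda^2\mathcal E$.

Suppose $H<LT$. Apply Assumption 2' to each panel of a segment $[x,y]$, in both directions. This shows that $F(y)-F(x)$ is at most the left Riemann sum plus $H\|y-x\|^2/(2j_v)$, and at least the right Riemann sum minus the same quantity. The left sum exceeds the right sum by $\langle\nabla F(x)-\nabla F(y),y-x\rangle/j_v$. So the trapezoidal error is at most $V_v/(2j_v)\le V/T$.

At a leaf, $\|\nabla F(x_v)\|=d_v/\alpha$. Each leaf is an endpoint of at most $q$ segments. The inequality $ab\le(a^2+b^2)/2$ then gives
$$
V\le\Big(H+\frac1\alpha\Big)\Lambda\mathcal E+\frac q{2\alpha}\mathcal E\le\Big(H+\frac{6L}\gamma\Big)\Lambda\mathcal E .
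$$
Since each path has at most $q$ segments, $f(\hat x)\le f_{\min}+2qV/T$.

In both cases,
$$
f(\hat x)\lesssim\frac{LD^2}{\gamma^2T}\left(\sqrt{\Lambda N}+\frac{(1+\gamma^2\kappa)\Lambda^2}{N}\right).
$$
Substituting the value of $N$ completes the proof. ∎

## 5 Conclusion and Future Work

For deterministic gradient methods on quasar convex functions, passing from the averaged guarantee (1) to a guarantee at one point costs a factor $\min\{H/L,T\}^{1/3}$, up to logarithms. For fixed $\gamma$ and $\kappa\ge\log^6T$, our two bounds differ by a single factor $\log T$. We have not determined that factor or the optimal dependence on $\gamma$. Algorithm 1 also uses the problem parameters, and it remains open whether an adaptive method can attain the same rate.

## A Missing proofs from Section 3

For a center $w$ of the form (3), write $\mathcal D\phi(x)=\langle\nabla\phi(x),x-w\rangle$. Since $w\le0$,
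$$
\mathcal DQ(x)-Q(x)\ge\sum_jx_j^+|w_j|\ge0.\tag{5}
$$

### A.1 The function for one stage

In this subsection $x\in\mathbb R^{k^2}$ consists of the coordinates of one stage. We write $x^{(a)}$ for its $a$-th block and $u_a$ for the last coordinate of that block.

**Lemma A.1.** *There is a function $G:\mathbb R^{k^2}\to[0,60k]$ with $\|\nabla G\|\lesssim1$ and $O(k)$-Lipschitz gradient such that the following hold.*

*(i) If $x_j=0$ for all $j\ge i$, then $\partial_jG(x)=0$ for all $j>i$.*

*(ii) $\mathcal DG\ge0$ everywhere, under every assignment of levels.*

*(iii) Let $Z$ have diameter at most $\ell$, with $u_k\ge-k/4$ on $Z$. There is a block, depending only on $Z$, whose level $m$ satisfies*
$$
\mathcal DG(x)+\sum_jx_j^+|w_j|\ge\min\{m,k/2\}\qquad(x\in Z).
$$

*Proof.* **One block.** On $\mathbb R^k$, let $M(x)=\max_j(x_j-j/k)$. Let $\mu=1/(2k)$ and take the Moreau envelope
$$
M_\mu(x)=\min_y\Big\{M(y)+\frac{\|x-y\|^2}{2\mu}\Big\}.
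$$
We have $M-\mu/2\le M_\mu\le M$, and $\nabla M_\mu$ is $2k$-Lipschitz. The vector $\nabla M_\mu(x)$ is a subgradient of $M$ at $x-\mu\nabla M_\mu(x)$. Hence it is a probability vector, and
$$
\partial_jM_\mu(x)>0\quad\Longrightarrow\quad x_j-j/k\ge M(x)-\mu .
$$

Let $p=\rho\circ M_\mu$. Here $\rho$ vanishes near $-\infty$, and $\rho'$ equals $1$ on $[-3,1]$, vanishes outside $(-4,2)$, and interpolates linearly in between. The preceding facts give:

- $0\le p\le5$, $\nabla p\ge0$, $\|\nabla p\|_1\le1$, and $\nabla p$ is $O(k)$-Lipschitz.
- The function $p$ has property (i).
- If $\partial_jp(x)>0$, then $x_j\ge-5$.
- If $x_k\ge-1$, then either $\|\nabla p(x)\|_1=1$ or some $x_j\ge1$.

**Joining the blocks.** Set $\sigma_a=\mathsf s(3+u_a/\ell)$ for $a<k$, and $\sigma_k=1$. The weights $\pi_a=\sigma_a\prod_{i<a}(1-\sigma_i)$ sum to one. Define
$$
G(x)=\sum_{a=1}^k\pi_a\,p(x^{(a)})+\sum_{a<k}\omega(u_a)+\omega_*(u_k).
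$$
The functions $\omega$ and $\omega_*$ vanish near $-\infty$. Their derivatives are continuous and piecewise linear:

- $\omega'$ equals $11/\ell$ on $[-4\ell,-1]$, vanishes outside $(-5\ell,0)$, and is linear on the two remaining intervals.
- $\omega_*'$ equals $1$ on $[-k/4,-1]$, vanishes outside $(-k/2,0)$, and is linear on the two remaining intervals.

Thus $0\le G\le5+55k+k/2\le60k$.

As a function of $(\sigma_a)$ in the unit cube, the first sum is affine in each variable and takes values in $[0,5]$. Its first and second partial derivatives in these variables are therefore bounded by $5$ and $10$. For a unit vector $v$, the same argument applies to $\sum_a\pi_a\langle\nabla p(x^{(a)}),v^{(a)}\rangle$, which takes values in $[-1,1]$. Moreover,
$$
\sum_a|\langle\nabla\sigma_a,v\rangle|\le2,\qquad\sum_a|v^\top\nabla^2\sigma_a\,v|\lesssim1/k .
$$
The chain rule gives the stated derivative bounds for $G$.

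For (i), let $a$ be the block containing coordinate $i$. Then $u_a=0$, so all later weights vanish in a neighborhood of $x$. The claim follows from the corresponding property of $p$ and from $\omega'(0)=\omega_*'(0)=0$.

For (ii), the only possibly negative contribution to $\nabla G$ comes from differentiating some $\sigma_a$. It has size at most $10/\ell$ and occurs only where $\omega'(u_a)=11/\ell$. So $\nabla G\ge0$, and $\partial G/\partial u_a\ge1/\ell$ whenever $a<k$ and $u_a\in[-4\ell,-1]$. Where $\partial_jG>0$, the coordinate $x_j$ is at least $-5$, $-5\ell$ or $-k/2$, according as $j$ is short, medium or long. By (3), $x_j-w_j$ is then at least $m$, $m\ell$ or $k/2$, respectively. Every term of $\mathcal DG$ is thus nonnegative.

For (iii), let $a<k$ be the first block such that $u_a>-3\ell$ somewhere on $Z$. Take $a=k$ if there is no such block. All earlier $\sigma_i$ vanish on $Z$. If $a<k$, then also $u_a\ge-4\ell$ throughout $Z$.

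Fix $x\in Z$. If $u_a\le-1$, the coordinate $u_a$ alone contributes at least $\min\{m,k/2\}$ to $\mathcal DG$. If $u_a>-1$, then $\pi_a=1$, and one of two things happens. Either $\|\nabla p(x^{(a)})\|_1=1$, which gives the same bound, or some coordinate of block $a$ has $x_j\ge1$, and then $x_j^+|w_j|\ge\min\{m,k/2\}$. ∎

### A.2 Proof of Lemma 3.2

Joining the stages as we joined the blocks would give a function whose range grows linearly in $B$. Instead we use a logarithmic potential and revise it after each stage. A revision changes the values at earlier queries but preserves their gradients.

We say that query $t$ belongs to the stage containing coordinate $t$.

**Step 1: the potential.** Let $G_b$ be $G$ applied to the coordinates of stage $b$. Let $\zeta_b=1+u/k$, where $u$ is the long coordinate of that stage. Then $\mathcal D\zeta_b=\zeta_b$ under every assignment of levels. With $A=10^4k$ and $\chi(S)=1-\mathsf s(8S-1)$, define
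$$
S_b=\sum_{i\le b}\zeta_i^2,\qquad U_b=A\log(1+S_b),
$$
$$
\Gamma_b=\chi(S_{b-1})\,G_b,\qquad E_b=U_b-U_{b-1}-\Gamma_b .
$$
Call stage $b$ *open* at $x$ if $\zeta_b\in[3/4,5/4]$, and write $r_b=1+S_{b-1}$. If $b$ is the $i$-th open stage, then $r_b\ge i/2$. So at every point,
$$
\sum_{b\text{ open}}r_b^{-1}\lesssim\log T,\qquad\sum_{b\text{ open}}r_b^{-3/2}\lesssim1.\tag{6}
$$
We have $U_b-U_{b-1}=A\log(1+\zeta_b^2/r_b)$. Also $0\le\Gamma_b\le60k$, and $\Gamma_b$ vanishes for $r_b\ge5/4$. Hence
$$
\frac A{3r_b}\le E_b\le\frac{2A}{r_b}\qquad\text{when $b$ is open}.\tag{7}
$$

**Step 2: windows around the observed values.** At a query of stage $b-i$, where $i\ge0$, we have $\zeta_{b-i}=\dots=\zeta_b=1$. By (7), $A/E_b\ge(1+i)/2$ there. Let
$$
Z_b=\{A/E_b(x_t):t\text{ belongs to a stage at most }b\}.
$$
Then $Z_b\subset[1/2,\infty)$ and $|Z_b\cap[0,u]|\le2k^2u$ for all $u\ge0$. The set $Z_*=\{1+S_B(x_t):t\le T\}$ has the same two properties.

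Let $\tau=c_0/(k^3\log T)$, where $c_0$ is a small absolute constant. For $b\in\{1,\dots,B,*\}$, put
$$
\varphi_b(u)=\big(1-\operatorname{dist}(u,Z_b)/\tau\big)^+ .
$$
Each element of $Z_b$ contributes area at most $\tau$. So $\varphi_b$ vanishes on $[0,1/4]$, and
$$
\int_0^u\varphi_b\le\tau\min\{4k^2u,\,T\}.
$$
Define, for $y>0$,
$$
\theta_b(y)=\int_0^y\varphi_b(A/s)\,ds=A\int_{A/y}^\infty\frac{\varphi_b(u)}{u^2}\,du,\qquad\widetilde U=A\int_0^{1+S_B}\frac{\varphi_*(u)}u\,du .
$$
Integration by parts gives $0\le\theta_b(y)\le8\tau k^2y$ and $0\le\widetilde U\lesssim A\tau k^2\log T$. By (6) and (7), we can fix $c_0$ so that everywhere
$$
\sum_{b\text{ open}}\theta_b(E_b)\le\frac1{20},\qquad\widetilde U\le1.\tag{8}
$$

**Step 3: the answers.** Let $\nu(\zeta)=\mathsf s(8\zeta-6)\,\mathsf s(10-8\zeta)$. It equals $1$ near $\zeta=1$, vanishes outside $(3/4,5/4)$, and satisfies $|\zeta\nu'(\zeta)|\le20$. Set $\Phi_0=0$ and
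$$
\Phi_b=U_b-\sum_{i\le b}\nu(\zeta_i)\,\theta_i(E_i),
$$
where a summand is zero if its stage is not open. For a query in stage $b$, answer
$$
g_t=\nabla(\Phi_{b-1}+\Gamma_b+Q)(x_t).
$$
The function $\Phi_{b-1}$ is determined by the queries of earlier stages and depends only on the coordinates of those stages. Together with Lemma A.1(i), this gives the required dependence and support of $g_t$.

Next,
$$
\Phi_b-\Phi_{b-1}-\Gamma_b=E_b-\nu(\zeta_b)\,\theta_b(E_b).
$$
The right side has zero gradient at every query of a stage at most $b$, because $\zeta_b=1$ and $\theta_b'(E_b)=1$ there. Also, $\Gamma_b$ vanishes near every query of an earlier stage. By induction, $g_t=\nabla(\Phi_B+Q)(x_t)$ for all $t$.

Finally, $\nabla\widetilde U=\varphi_*(1+S_B)\nabla U_B$, which equals $\nabla U_B$ at every query. Therefore
$$
\Phi=\widetilde U-\sum_{b\le B}\nu(\zeta_b)\,\theta_b(E_b)
$$
satisfies $g_t=\nabla(\Phi+Q)(x_t)$. By (8), $|\Phi|\le1$.

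**Step 4: derivative bounds.** Let $e_b$ be the basis vector of the long coordinate of stage $b$. Then
$$
\nabla(U_b-U_{b-1})=\frac{2A}{k(1+S_b)}\Big(\zeta_be_b-\frac{\zeta_b^2}{r_b}\sum_{i<b}\zeta_ie_i\Big),\qquad\|\nabla^2U_b\|\lesssim\frac1{k(1+S_b)}.
$$
The function $\Gamma_b$ has gradient $O(1)$ and second derivatives $O(k)$. Its derivatives vanish when $r_b>5/4$, which holds for every open stage but the first. Thus, for a unit vector $v$ with $v_b=\langle v,e_b\rangle$ and an open stage $b$,
$$
|\langle\nabla E_b,v\rangle|\lesssim|v_b|/r_b+r_b^{-3/2}.\tag{9}
$$
By (6) and Cauchy–Schwarz, the sum of (9) over open stages is $O(1)$. Since $0\le\theta_b'\le1$ and $\|\nabla U_B\|\lesssim1$, this and (8) give $\|\nabla\Phi\|\lesssim1$.

By (7), $|\theta_b''(E_b)|\le A/(\tau E_b^2)\le9r_b^2/(\tau A)$. Hence
$$
\sum_{b\text{ open}}|\theta_b''(E_b)|\,\langle\nabla E_b,v\rangle^2\lesssim\frac1{\tau A}\sum_{b\text{ open}}\big(v_b^2+r_b^{-1}\big)\lesssim k^2\log^2T .
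$$
The terms containing $\nabla^2E_b$ sum to $O(k+k^{-1}\log T)$. By (8) and (9), the terms containing a derivative of $\nu$ sum to $O(1)$. Since $\|\nabla S_B\|\,\|\nabla U_B\|\le4A/k^2$, the second derivatives of $\widetilde U$ are $O(k^2\log T)$. As $k\ge\log^2T$, part (a) follows.

**Step 5: margins.** Fix a query $x_t$ of stage $b$, and evaluate everything at $x_t$. Let $c\le b$ be its first open stage. Put $\lambda_i=\nu(\zeta_i)\theta_i'(E_i)\in[0,1]$ for $i<b$, and $\lambda_b=1$. By (8), the terms containing $\nu'$ contribute at most $1$ in absolute value. So
$$
\mathcal D(\Phi_{b-1}+\Gamma_b)\ge\sum_{i\le b}\Big[(1-\lambda_i)\,\mathcal D(U_i-U_{i-1})+\lambda_i\,\mathcal D\Gamma_i\Big]-1 .
$$
The quantity $\mathcal DU_i=2AS_i/(1+S_i)$ is nondecreasing in $i$. We have $\lambda_i=0$ for $i<c$, and $\Gamma_i$ vanishes near $x_t$ for $i>c$. Dropping the terms with $i>c$ gives
$$
\mathcal D(\Phi_{b-1}+\Gamma_b)\ge(1-\lambda_c)\,\mathcal DU_c+\lambda_c\,\mathcal D(U_{c-1}+\Gamma_c)-1 .
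$$
Since $S_c\ge9/16$, we have $\mathcal DU_c\ge k$.

If $S_{c-1}>1/8$, then Lemma A.1(ii) and the bound $|2S\chi'(S)|\le8$ give
$$
\mathcal D(U_{c-1}+\Gamma_c)\ge2A/9-480k\ge k .
$$
With (5), we get $\langle g_t,x_t-w\rangle-Q(x_t)\ge k-1$, whatever the levels are.

If $S_{c-1}\le1/8$, call the query *exceptional*. Then $\mathcal D(U_{c-1}+\Gamma_c)\ge\mathcal DG_c$, and (5) gives
$$
\langle g_t,x_t-w\rangle-Q(x_t)\ge\min\Big\{k,\ \mathcal DG_c+\sum_jx_{t,j}^+|w_j|\Big\}-1.\tag{10}
$$

All exceptional queries in $Z$ have the same first open stage. Indeed, suppose two of them had first open stages $c<c'$. Then $\zeta_c\ge3/4$ at one and $|\zeta_c|\le8^{-1/2}$ at the other, so their distance would exceed $k/3>\ell$.

At these queries the long coordinate of the common stage is at least $-k/4$. Apply Lemma A.1(iii) to their projections onto that stage. Together with (10), this proves part (b). If $Z$ has no exceptional query, any block works. ∎

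### A.3 Proof of Lemma 3.4

Replacing $h(x)$ by $h(Rx)/R^2$, we may assume $R=1$. In this proof, implicit constants may depend on $C_1$, but not on $K$ or $d$. Since $\sqrt h$ is Lipschitz, $h(x)\lesssim1+\|x\|^2$ and $\|\nabla h(x)\|\lesssim1+\|x\|$.

**Coordinates along rays.** For $y=(x,\xi)$ with $\xi>-1$, put $\lambda=1+\xi$ and $z=(x-w)/\lambda$, so that $y=y^*+\lambda(z,1)$. On the region $\{\|y\|<6,\ \lambda>1/4\}$, this change of coordinates has bounded first and second derivatives. Its image lies in the convex set
$$
\Omega=\{\|z\|<30\}\times(1/4,8).
$$
On $\Omega$, define $\eta(z,s)=h(w+sz)/s$. It is bounded, satisfies $\|\nabla\eta\|^2\lesssim\eta$, and has $O(K)$-Lipschitz gradient. Choose $M=O(K)$ at least as large as this Lipschitz constant and such that $\|\nabla\eta\|^2\le M\eta$.

**Making the function monotone along rays.** Let $\tilde\eta(z,s)=\eta(z,s)-M(s-1)|s-1|$ and
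$$
Y(z,\lambda)=\eta(z,1)+\int_1^\lambda\big(\partial_s\tilde\eta(z,s)\big)^+ds .
$$
In the variable $s$, the function $\tilde\eta$ is $M$-strongly concave for $s\ge1$ and $M$-strongly convex for $s\le1$. Hence
$$
Y(z,\lambda)=\begin{cases}\max_{1\le s\le\lambda}\tilde\eta(z,s)&\lambda\ge1,\\ \min_{\lambda\le s\le1}\tilde\eta(z,s)&\lambda\le1.\end{cases}
$$
The optimizer $\bar s(z,\lambda)$ is unique and $1$-Lipschitz in $\lambda$. It is also $1$-Lipschitz in $z$, because $\partial_s\tilde\eta$ is $M$-Lipschitz in $z$. By the envelope theorem,
$$
\nabla_zY=\nabla_z\eta(z,\bar s),\qquad\partial_\lambda Y=\big(\partial_s\tilde\eta(z,\lambda)\big)^+ .
$$
So $\nabla Y$ is $O(K)$-Lipschitz.

If $\bar s\ne1$, optimality gives $\partial_s\eta(z,\bar s)\ge2M|\bar s-1|$. In all cases, therefore, $M(\bar s-1)^2\le\eta(z,\bar s)/4$, and
$$
\tfrac34\eta(z,\bar s)\le Y\le\tfrac54\eta(z,\bar s).
$$
If $\partial_\lambda Y>0$, then $\bar s=\lambda$ and $\partial_\lambda Y\le\partial_s\eta(z,\bar s)$. It follows that $Y$ is nonnegative and bounded, and that $\|\nabla Y\|^2\le\|\nabla\eta(z,\bar s)\|^2\lesssim Y$.

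On the ball $\|y\|<6$, define
$$
F_1(y)=\lambda\,\mathsf s(4\lambda-2)^2\,Y(z,\lambda),
$$
with $F_1=0$ for $\lambda\le1/2$. Then $F_1(y^*)=0$, $\|\nabla F_1\|^2\lesssim F_1\lesssim1$, and $\nabla F_1$ is $O(K)$-Lipschitz. For fixed $z$, the ratio $F_1/\lambda$ is nondecreasing in $\lambda$. So
$$
\langle\nabla F_1(y),y-y^*\rangle=\lambda\,\partial_\lambda F_1\ge F_1 .
$$

At $\lambda=1$ we have $F_1(x,0)=h(x)$ and
$$
\partial_s\eta(z,1)=\langle\nabla h(x),x-w\rangle-h(x).
$$
When this is nonnegative, $\nabla Y=\nabla\eta$ at $(z,1)$. Since $\lambda\eta(z,\lambda)=h(x)$ identically, we then get $\nabla F_1(x,0)=(\nabla h(x),0)$.

**Extending beyond the ball.** Let $\vartheta(y)=\mathsf s(\|y\|-4)$ and
$$
F(y)=(1-\vartheta(y))F_1(y)+\vartheta(y)h(x)+P(y),
$$
where the first term is zero for $\|y\|\ge5$. This function is nonnegative, vanishes at $y^*$, and has $O(K+C_2)$-Lipschitz gradient. Parts (b) and (c) follow from the corresponding identities for $F_1$.

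The function $P$ is convex, vanishes at $y^*$, and satisfies $\|\nabla P\|^2=4C_2P$. On $\|y\|\le4$ we have $F=F_1+P$, so the star-convexity and weak smoothness inequalities hold there.

On $\|y\|\ge4$, the function $F-P$ has value $O(\|y\|^2)$ and gradient $O(\|y\|)$. Since $\|y^*\|\le\sqrt2$,
$$
\langle\nabla P(y),y-y^*\rangle-P(y)\ge P(y)\ge C_2\|y\|^2/4 .
$$
A sufficiently large $C_2$, depending only on $C_1$, therefore gives both inequalities in this region as well. This proves part (a). ∎
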